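# Path Scores: robust multivariate scoring with nearly dimension-free correlation sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate replacement for the Continuous Ranked Probability Score (CRPS) should be robust, sensitive to correlation, and computable. We ask whether these demands are compatible in high dimension $d$. We call a rule robust if, like CRPS, it is 1-Lipschitz in each observed coordinate. For targets in $[-1,1]^d$, its correlation sensitivity is the smallest excess score per squared error in any one covariance. We show that robust versions of Conditional CRPS and of kernel scores have sensitivity $O(1/d)$, and that the optimum for robust proper rules determined by marginals of bounded dimension is $\Theta(1/\sqrt d)$. We then construct the Path Score, a robust proper rule that can be approximated in polynomial time from samples of the forecast and has sensitivity $\Omega(1/\log^2 d)$. No robust proper rule exceeds $1$. For covariance errors of a prescribed size, the guarantee does not depend on $d$. A variant is strictly proper for all distributions on $\mathbb R^d$ with finite first moment. Finally, if local pseudorandom generators with polynomial stretch exist, the result cannot be extended from pairs to dependence of every fixed order.

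## 1 Introduction

A distributional regression model outputs a probability distribution for a target $Y=(Y_1,\dots,Y_d)$, and is trained by minimizing a proper scoring rule [2]. When the model cannot fit the data exactly, the rule decides which errors are tolerated. A corrupted measurement should have limited influence on that decision. A wrong dependence between two targets should have a noticeable one.

For univariate marginals, the sum of the $d$ CRPS terms does both jobs. Moving one observed coordinate by $t$ changes it by at most $t$, and the penalty for an error in one marginal does not shrink with $d$. But it ignores dependence. The Energy Score is strictly proper, yet its expected value reacts weakly to correlation [3, 4], and in high dimension it is dominated by means and total variances [5].

This has prompted many alternatives. They include the Variogram Score [6], composite and aggregated scores [7, 8], and a whitened CRPS for Gaussian forecasts [9]. Roordink and Hess [1] proposed Conditional CRPS, which adds up the CRPS of univariate conditionals, with the explicit aim of combining robustness, correlation sensitivity and easy evaluation. Their evidence for its sensitivity is a bivariate Gaussian experiment.

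Related work studies the power of score-based tests [10, 11], and estimation rates under generalized Energy Scores in fixed dimension [12]. Closest in spirit are Hartline et al. [13], who optimize incentives over bounded rules for eliciting a mean, and show that scoring coordinates separately can lose a factor of order $d$. We know of no earlier result on how much correlation sensitivity a robust rule can have.

The obstacle is that each coordinate belongs to $d-1$ pairs. If pairs are scored separately, they must share that coordinate's Lipschitz constant, and each receives a weight of order $1/d$. We show that almost all of this loss can be avoided.

**Contributions**

1. We introduce the Path Score. On $[-1,1]^d$ it is proper and robust, has correlation sensitivity at least $1/(768\lceil\log_2 d\rceil^2)$, and can be approximated from samples by a convex program of polynomial size. A strictly proper variant on $\mathbb R^d$ controls every bivariate distribution function in a weighted $L^2$ norm.
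2. We show that the usual constructions cannot do this. Robust Conditional CRPS has sensitivity $O(1/d)$ for every specification. Any robust proper rule determined by the $k$-variate marginals of the forecast has sensitivity $O(k/\sqrt d)$, which is sharp for fixed $k\ge2$. So a robust rule must look far beyond pairs in order to score pairs well.
3. Assuming local pseudorandom generators with polynomial stretch, we show that every robust proper rule that can be approximated in polynomial time loses a power of $d$ on dependence of some fixed higher order.

## 2 Robust Distributional Regression

Regression losses are averages over covariates, so it suffices to study a single forecast $P$ and a single true distribution $Q$. Throughout, $d\ge2$. Targets lie in $K=[-1,1]^d$ unless stated otherwise.

### 2.1 Proper Scoring Rules

For a real-valued rule $S$ and a signed measure $\nu$, write $S(P,\nu)=\int S(P,y)\,d\nu(y)$. The entropy and divergence of $S$ are

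$$H(P)=S(P,P),\qquad D(P,Q)=S(P,Q)-H(Q).$$

The rule is *proper* if $D\ge0$. It is *strictly proper* if, in addition, $D(P,Q)=0$ implies $P=Q$.

**Definition 1 (Robustness).** A rule is *robust* if $|S(P,y)-S(P,y')|\le\|y-y'\|_1$ for all $P,y,y'$.

The Energy Score with exponent $1$ is robust, as is the sum of marginal CRPS terms. The constant $1$ only fixes a scale. Let $W$ be the 1-Wasserstein distance for the $\ell_1$ norm. Every robust rule satisfies

$$D(P,Q)+D(Q,P)=S(P,Q-P)-S(Q,Q-P)\le 2W(P,Q).\tag{1}$$

**Definition 2 (Correlation sensitivity).** The *correlation sensitivity* $\kappa(S)$ of a proper rule is the largest $\kappa$ such that

$$D(P,Q)\ge\kappa\,\big(\mathrm{Cov}_P(Y_i,Y_j)-\mathrm{Cov}_Q(Y_i,Y_j)\big)^2$$

for all $i\ne j$ and all $P,Q$ with the same univariate marginals.

If computation is ignored, constant sensitivity follows from a known device: add noise to both forecast and observation, then apply the Logarithmic Score [14, 15]. Given $y$, draw independent signs $Z_i$ with means $y_i/2$. Let $\tilde p$ be the mass function of $Z$ when $y$ is drawn from $P$, and put $S_{\rm noise}(P,y)=-\mathbb E[\log\tilde p(Z)\mid y]$.

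**Proposition 1 (Unrestricted benchmark).** *Every robust proper rule has $\kappa\le1$. The rule $S_{\rm noise}$ is robust and proper, with $\kappa\ge1/32$.*

The proof is in Appendix B.1. Evaluating $S_{\rm noise}$ involves exponentially small probabilities. Under the assumption of Section 3.3, it cannot be done in polynomial time from a sampler for $P$.

### 2.2 The Path Score

We motivate the construction with the quadratic rule

$$S_0(P,y)=y^\top M^{-1}y+\mathrm{tr}(M+M^{-1}),\qquad M=(I+\mathbb E_PYY^\top)^{1/2}.\tag{2}$$

It has sensitivity at least $1/12$ in every dimension (Lemma 1). Christiano [16] used a similar property of the log-determinant in online learning. Each partial derivative of $S_0$ has bounded mean square under $P$, but can be of order $\sqrt d$ at atypical outcomes. So $S_0$ is not robust.

We can cap the derivatives by allowing $y$ to be replaced with a point $s_1$, at a price proportional to $\|s_1-y\|_1$. This resembles robust principal component analysis [17], with the trace norm written in variational form [18]. However, the rule then checks the covariances of $s_1$, and can miss errors on outcomes where $s_1\ne y$.

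Our remedy is to score the correction as well. We introduce a second approximation $s_2$ and treat $s_2-s_1$ as $d$ further variables. Their derivatives are capped in turn, and so on.

**Definition 3 (Path Score).** Fix an integer $T\ge1$. A *path* is a tuple $s=(s_1,\dots,s_T)\in K^T$, with $s_0=0$. Its scaled increments are

$$x(s)=\sqrt T\,(s_1-s_0,\dots,s_T-s_{T-1})\in\mathbb R^{dT}.$$

For a positive definite $dT\times dT$ matrix $M$, let

$$\ell(M,y)=\min_{s\in K^T}\Big\{32T\sum_{l=1}^T\|s_l-y\|_1+x(s)^\top M^{-1}x(s)\Big\}+\mathrm{tr}(M+M^{-1}).\tag{3}$$

The *Path Score* is

$$\mathrm{PS}_T(P,y)=\frac{\ell(M_P,y)}{32T^2},\qquad M_P=\operatorname*{arg\,min}_{M\succ0}\ \mathbb E_P\,\ell(M,Y).$$

Both minimizers exist and are unique (Lemma 2).

**Theorem 1 (Robustness and sensitivity of the Path Score).** *The rule $\mathrm{PS}_T$ is proper and robust on $K$. For any distributions $P,Q$ on $K$ and any $i,j$, let $\Delta=|\mathbb E_PY_iY_j-\mathbb E_QY_iY_j|$. Then*

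$$D(P,Q)\ge\frac{(\Delta-2^{2-T})_+^2}{768\,T^2}.\tag{4}$$

*If $2^T\ge d$, the term $2^{2-T}$ can be omitted. In particular, for $T=\lceil\log_2d\rceil$,*

$$\kappa(\mathrm{PS}_T)\ge\frac1{768\lceil\log_2d\rceil^2}.$$

The proof rests on a feedback effect. An increment with small mean square produces a derivative with small mean square. That derivative rarely reaches the cap, so the next correction is smaller still. The path therefore approaches $y$ geometrically in each coordinate, whatever the forecast. After $\lceil\log_2d\rceil$ steps it arrives exactly, at every outcome. Appendices A.1 and A.2 give the details.

#### Evaluation from samples

Like the Energy Score of a Gaussian mixture, the Path Score is evaluated by drawing an ensemble.

**Theorem 2 (Polynomial-time evaluation).** *Let $\hat P_m$ be the empirical distribution of $m$ independent draws from a distribution $P$ on $K$. Then*

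$$\Big(\mathbb E\sup_{y\in K}|\mathrm{PS}_T(\hat P_m,y)-\mathrm{PS}_T(P,y)|^2\Big)^{1/2}\le\frac{(4dT^2)^{7/2}}{\sqrt m}.$$

*Given only samples from $P$, the value $\mathrm{PS}_T(P,y)$ can be computed within additive error $\eta$, with probability at least $2/3$, in time polynomial in $d$, $T$ and $1/\eta$.*

The proof is in Appendix A.3.

### 2.3 A Strictly Proper Variant for Unbounded Targets

CRPS averages a binary score over thresholds, and we can do the same. Let $w$ be a probability density on $\mathbb R$ bounded by $1/2$. Draw $t_1,\dots,t_d$ independently from $w$, and set $\sigma_t(y)_i=2\cdot\mathbf 1(y_i\le t_i)-1$. Let $P^t$ be the law of $\sigma_t(Y)$ under $P$. With $T=\lceil\log_2d\rceil$, define

$$\mathrm{PS}^*(P,y)=\frac13\Big[\mathrm{ES}(P,y)+\sum_{i=1}^d\mathrm{CRPS}(P_i,y_i)+\mathbb E_t\,\mathrm{PS}_T(P^t,\sigma_t(y))\Big],$$

where $P_i$ is the $i$th marginal and $\mathrm{ES}$ is the Energy Score with exponent $1$.

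**Theorem 3 (Strict propriety and bivariate marginals).** *The rule $\mathrm{PS}^*$ is robust and strictly proper for distributions on $\mathbb R^d$ with finite first moment. For all such $P,Q$ and all $i\ne j$, the bivariate distribution functions satisfy*

$$D(P,Q)\ge\frac1{432\,T^2}\iint\big(F^P_{ij}(a,b)-F^Q_{ij}(a,b)\big)^2\,w(a)w(b)\,da\,db.$$

The proof is in Appendix A.4. The last term of $\mathrm{PS}^*$ has an integrand bounded by a polynomial in $d$. By Theorem 2 and Monte Carlo over $t$, it can be approximated in polynomial time. The other two terms are evaluated as usual.

## 3 Comparison with Other Scoring Rules

Table 1 collects the results.

**Table 1.** Best correlation sensitivity of robust proper rules.

| Class | Sensitivity |
|---|---|
| Conditional CRPS, any specification and weights | at most $4/(d-1)$ |
| Kernel scores | $\Theta(1/d)$ |
| Rules determined by $k$-variate marginals, fixed $k\ge2$ | $\Theta(1/\sqrt d)$ |
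| Rules approximable in polynomial time from samples | $\Omega(1/\log^2d)$ |
| All rules | $\Theta(1)$ |

Let $\mathcal U$ be the set of full-support distributions on $\{\pm1\}^d$ whose coordinates have mean zero. On $\mathcal U$, covariances are correlations. The upper bounds in Proposition 2 and Theorem 4 need propriety and robustness only for forecasts in $\mathcal U$ and outcomes in $\{\pm1\}^d$. They therefore also apply to rules, such as Conditional CRPS, that can be discontinuous or infinite elsewhere.

### 3.1 Conditional CRPS and Kernel Scores

We allow arbitrary weights $\lambda_{v,C}\ge0$ in the definition from [1]:

$$\mathrm{CCRPS}(P,y)=\sum_{v\notin C}\lambda_{v,C}\ \mathrm{CRPS}\big(P(Y_v\mid Y_C=y_C),y_v\big).$$

A *kernel score* has the form $\mathbb E\,h(X,y)-\frac12\mathbb E\,h(X,X')$, where $X,X'$ are independent draws from $P$ and $h$ is conditionally negative definite [2]. The Energy and Variogram Scores are examples. Both families admit an elementary bound, proved in Appendix B.2.

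**Proposition 2 (Baselines).** *If a weighted Conditional CRPS is robust, then $\kappa\le4/(d-1)$. If a kernel score is robust, then $\kappa\le2/(d-1)$. Some robust kernel score has $\kappa\ge1/(4(d-1))$.*

The difference from the Path Score also appears in rankings, which do not depend on how a rule is scaled.

**Corollary 1 (Ranking forecasts).** *Let $0<\varepsilon\le1$ and $T=\lceil\log_2(8/\varepsilon)\rceil$. Let $P,P',Q$ be distributions on $K$, where $P$ has the univariate marginals of $Q$ but misstates a covariance by at least $\varepsilon$. If*

$$W(P',Q)<\frac{\varepsilon^2}{6144\,T^2},$$

*then $\mathrm{PS}_T(P',Q)<\mathrm{PS}_T(P,Q)$, in every dimension.*

*In contrast, for every kernel score $S$ there are such $P,Q$ with $\varepsilon=1/2$, and a forecast $P'$ with $W(P',Q)\le1/(2\sqrt{d-1})$, for which $S(P,Q)\le S(P',Q)$.*

### 3.2 Rules Determined by Low-Dimensional Marginals

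One might hope to do better by combining all bivariate marginals nonlinearly, for instance by inverting a covariance matrix. This gains exactly a factor of order $\sqrt d$.

**Theorem 4 (Square-root barrier).** *Let $2\le k\le d$. If $S$ is robust and proper, and $S(P,\cdot)$ depends on $P$ only through its $k$-variate marginals, then*

$$\kappa(S)\le\frac{1000\,k}{\sqrt d}.$$

*The rule $S_0/(2\sqrt d)$ is robust and proper, depends only on bivariate marginals, and has $\kappa\ge1/(24\sqrt d)$.*

To prove this, we reveal $\binom d2$ random correlations of size about $d^{-1/2}$, one at a time. Sensitivity forces the entropy to fall by order $\kappa d$. A robust rule determined by $k$-variate marginals can register a fall of only order $k\sqrt d$. Testing convexity along a martingale is a classical idea [19], and our Gaussian comparison is in the spirit of Raz and Tal [20]. The proof is in Appendix B.3.

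### 3.3 Higher-Order Dependence

We use a standard cryptographic assumption, with candidate constructions going back to Goldreich [21]; see also [22].

**Assumption $\mathrm{PRG}(k,\tau)$.** For constants $k$ and $\tau>1$, there are maps $G:\{\pm1\}^n\to\{\pm1\}^N$, with $N=\lceil n^\tau\rceil$, in which each output reads at most $k-1$ inputs. Every polynomial-size circuit family distinguishes the output on a uniform seed from a uniform string with advantage $n^{-\omega(1)}$.

**Theorem 5 (Hardness beyond pairs).** *Assume $\mathrm{PRG}(k,\tau)$. For each $d$, let $S$ be a robust proper rule for all distributions on $\{\pm1\}^d$. Suppose a randomized polynomial-time algorithm, given $y$ and a circuit sampling $P$, approximates $S(P,y)$ within $1$ with probability at least $2/3$. Then, for all large $n$ and $d=n+N$, there are $P,Q$ whose marginals on some set of at most $k$ coordinates have total variation distance $1/2$, while*

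$$D(P,Q)\le4\,d^{-1+1/\tau}.$$

*For any such $P,Q$, the divergence of $S_{\rm noise}$ is at least $4^{-k}/2$.*

Composing a generator with itself makes $\tau$ arbitrarily large, at the cost of a larger constant $k$. The argument, given in Appendix B.4, adapts the use of pseudorandomness in lower bounds for robust classification [23].

## 4 Conclusion

In the sense of Definitions 1 and 2, robustness, correlation sensitivity and polynomial-time evaluation are compatible up to a factor $O(\log^2d)$. Conditional CRPS, kernel scores and all rules based on marginals of bounded dimension lose a power of $d$.

These results are asymptotic, and concern worst-case expected scores rather than the power of tests. We have not optimized the constants or the exponent in Theorem 2, and we make no claim about performance in training. It remains open whether the logarithms can be removed in polynomial time, and whether dependence among three variables can be handled as efficiently as pairs.

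## A Proofs for the Path Score

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Coordinates of $\mathbb R^{dT}$ are indexed by pairs $(l,i)$. Every path satisfies

$$|x(s)|^2\le B:=4dT^2.$$

We begin with two helper lemmas.

**Lemma 1 (Matrix square roots).** *Let $\Sigma'\succeq0$ and $N=(I+\Sigma')^{1/2}$. For every $M\succ0$,*

$$b:=\mathrm{tr}\big(M^{-1}(I+\Sigma')\big)+\mathrm{tr}M-2\,\mathrm{tr}N=\|M^{-1/2}(N-M)\|_F^2.\tag{5}$$

*Suppose further that $M=(I+\Sigma)^{1/2}$ with $\Sigma\succeq0$. If $u,v$ are unit vectors with $u^\top\Sigma u,\ v^\top\Sigma v,\ v^\top\Sigma'v\le1$, then*

$$b\ge\tfrac1{12}\big(u^\top(\Sigma'-\Sigma)v\big)^2.$$

*Proof.* Put $E=N-M$. Expanding $\mathrm{tr}(EM^{-1}E)$ gives (5). Since $\Sigma'-\Sigma=ME+EN$,

$$u^\top(\Sigma'-\Sigma)v=(Mu)^\top(EM^{-1/2})(M^{1/2}v)+(M^{1/2}u)^\top(M^{-1/2}E)(Nv).$$

Both middle matrices have Frobenius norm $\sqrt b$. The hypotheses give $|Mu|,|Mv|,|Nv|\le\sqrt2$. Hence $|M^{1/2}u|^2=u^\top Mu\le\sqrt2$, and likewise for $v$. The right side is therefore at most $2^{7/4}\sqrt b$ in absolute value, and $2^{7/2}<12$. ∎

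**Lemma 2 (The optimal matrix).** *The minimizing path $s(M,y)$ in (3) is unique and continuous in $(M,y)$. The minimizer $M_P$ exists and is unique. With $X=x(s(M_P,Y))$, it satisfies*

$$M_P=(I+\Sigma)^{1/2},\qquad\Sigma=\mathbb E_PXX^\top.\tag{6}$$

*Proof.* The map $s\mapsto x(s)$ is linear and injective, so the objective in (3) is strictly convex in $s$. Compactness of $K^T$ gives existence, uniqueness and continuity of the path.

The function $(x,M)\mapsto x^\top M^{-1}x$ is jointly convex. Thus the minimum over $s$ is a nonnegative convex function of $M$. The term $\mathrm{tr}(M+M^{-1})$ is strictly convex and has compact sublevel sets in the positive definite cone. So $M_P$ exists and is unique.

Now freeze the paths at $s(M_P,\cdot)$. This bounds $\mathbb E_P\ell(M,Y)$ above by a constant plus $\mathrm{tr}(M^{-1}(I+\Sigma))+\mathrm{tr}M$, with equality at $M_P$. Hence $M_P$ also minimizes the upper bound, and (5) gives (6). ∎

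### A.1 Arrival of the path

**Lemma 3 (Geometric convergence and exact arrival).** *Let $P$ be any distribution on $K$, and let $s(y)=s(M_P,y)$. For all $i$ and $0\le l\le T$,*

$$\|s_{l,i}(Y)-Y_i\|_{L^2(P)}\le2^{-l}.$$

*If $2^T\ge d$, then $s_T(y)=y$ for every $y\in K$.*

*Proof.* Fix $i$, write $M=M_P$, and let $\Sigma$ be as in (6). Define

$$r_l=\|s_{l,i}(Y)-Y_i\|_{L^2(P)},\qquad g_l(y)=T^{-1/2}\big(M^{-1}x(s(y))\big)_{l,i},\qquad g_{T+1}=0.$$

The derivative of the quadratic term in (3) with respect to $s_{l,i}$ is $2T(g_l-g_{l+1})$. If $s_{l,i}\ne y_i$, moving $s_{l,i}$ towards $y_i$ is feasible and lowers the $\ell_1$ term at rate $32T$. Optimality therefore implies, for every $y$ and $1\le l\le T$,

$$s_{l,i}(y)\ne y_i\quad\Longrightarrow\quad|g_l(y)-g_{l+1}(y)|\ge16.\tag{7}$$

As $|s_{l,i}-y_i|\le2$, it follows that $|s_{l,i}-y_i|\le|g_l-g_{l+1}|/8$.

By (6), $M^{-1}\Sigma M^{-1}=\Sigma(I+\Sigma)^{-1}\preceq\Sigma$. Comparing the diagonal entries at $(l,i)$ gives

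$$\|g_l\|_{L^2(P)}\le\|s_{l,i}-s_{l-1,i}\|_{L^2(P)}\le r_l+r_{l-1}.$$

With $r_{T+1}=0$, we obtain

$$r_l\le\tfrac18(r_{l-1}+2r_l+r_{l+1})\qquad(1\le l\le T).$$

Put $\bar r_l=\max_{l'\ge l}r_{l'}$. The last inequality gives $\bar r_l\le\bar r_{l-1}/2$. In particular $\bar r_0=r_0\le1$, so $r_l\le2^{-l}$.

For exact arrival, let $a=(T,i)$ and write, for any $y\in K$,

$$g_T(y)=s_{T,i}-s_{T-1,i}-T^{-1/2}\big((I-M^{-1})x(s(y))\big)_a.$$

Since $(1-(1+\lambda)^{-1/2})^2\le\lambda$ for $\lambda\ge0$, we have $(I-M^{-1})^2\preceq\Sigma$. Row $a$ of $I-M^{-1}$ thus has norm at most

$$\sqrt{\Sigma_{aa}}\le\sqrt T\,(r_T+r_{T-1})\le3\sqrt T\,2^{-T}.$$

Using $|x|\le2T\sqrt d$ and $d\le2^T$, we find

$$|g_T(y)|\le2+6T\sqrt d\,2^{-T}\le2+6T\,2^{-T/2}<16.$$

By (7), $s_{T,i}(y)=y_i$. ∎

### A.2 Proof of Theorem 1

Propriety holds because $M_Q$ minimizes $\mathbb E_Q\ell(M,Y)$. This is the usual construction of a proper rule from a decision problem [7]. For each path, the objective in (3) is $32T^2$-Lipschitz in $y$ for the $\ell_1$ norm. So is its minimum over paths, which proves robustness.

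For the sensitivity bound, let $R=(P+Q)/2$ and write $S=\mathrm{PS}_T$. Propriety gives $S(R,P)+S(R,Q)=2H(R)\le2S(P,R)=H(P)+S(P,Q)$. Equivalently,

$$D(P,Q)\ge D(R,P)+D(R,Q).\tag{8}$$

Use the paths $s(y)=s(M_R,y)$ under all three distributions. Let $c(y)=32T\sum_l\|s_l(y)-y\|_1$. For $\nu\in\{P,Q,R\}$, let $\Sigma_\nu$ be the second moment matrix of $x(s(Y))$ under $\nu$. Then $\Sigma_R=(\Sigma_P+\Sigma_Q)/2$, and $M_R=(I+\Sigma_R)^{1/2}$ by Lemma 2. We have

$$\mathbb E_P\ell(M_R,Y)=\mathbb E_Pc+\mathrm{tr}\big(M_R^{-1}(I+\Sigma_P)\big)+\mathrm{tr}M_R.$$

The same paths, together with the matrix $(I+\Sigma_P)^{1/2}$, are feasible in the minimization for $P$. Hence

$$\mathbb E_P\ell(M_P,Y)\le\mathbb E_Pc+2\,\mathrm{tr}(I+\Sigma_P)^{1/2}.$$

So $32T^2D(R,P)$ is at least the quantity $b$ of Lemma 1, with $\Sigma=\Sigma_R$ and $\Sigma'=\Sigma_P$.

Let $u_i$ have entries $T^{-1/2}$ at the positions $(l,i)$, $1\le l\le T$, and zeros elsewhere. This is a unit vector with $u_i^\top x(s)=s_{T,i}\in[-1,1]$. Thus $u_i^\top\Sigma_\nu u_i\le1$ for each $\nu$, and Lemma 1 applies to $u_i,u_j$. Put

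$$\tilde\Delta=|u_i^\top(\Sigma_P-\Sigma_Q)u_j|=|\mathbb E_Ps_{T,i}s_{T,j}-\mathbb E_Qs_{T,i}s_{T,j}|.$$

We obtain $32T^2D(R,P)\ge(\tilde\Delta/2)^2/12$, and the same bound for $Q$. By (8),

$$D(P,Q)\ge\frac{\tilde\Delta^2}{768\,T^2}.$$

Finally, Lemma 3 applied to $R$ gives

$$|\tilde\Delta-\Delta|\le2\,\mathbb E_R|s_{T,i}s_{T,j}-Y_iY_j|\le2\,\mathbb E_R\big(|s_{T,i}-Y_i|+|s_{T,j}-Y_j|\big)\le2^{2-T},$$

and $\tilde\Delta=\Delta$ if $2^T\ge d$. When $P$ and $Q$ have the same univariate marginals, $\Delta$ is the absolute covariance error. ∎

### A.3 Proof of Theorem 2

By (6), every optimal matrix lies in $\mathcal M=\{M:I\preceq M\preceq\sqrt{2B}\,I\}$. Since the optimal path is unique, Danskin's theorem gives

$$\nabla_M\ell(M,y)=I-M^{-1}(I+xx^\top)M^{-1},\qquad x=x(s(M,y)).$$

On $\mathcal M$, this gradient has Frobenius norm at most $\sqrt{dT}+B\le2B$.

The second derivative of $\mathrm{tr}M^{-1}$ in a symmetric direction $E$ is $2\,\mathrm{tr}(M^{-1}EM^{-1}EM^{-1})$. On $\mathcal M$, this is at least $\alpha\|E\|_F^2$ with $\alpha=2(2B)^{-3/2}$. The other terms of $\ell$ are convex, so $\ell(\cdot,y)$ is $\alpha$-strongly convex there.

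Let $\hat\Sigma$ be the sample average of $XX^\top$, using the paths $s(M_P,\cdot)$. By (6), the gradient of the empirical objective at $M_P$ is $M_P^{-1}(\Sigma-\hat\Sigma)M_P^{-1}$. Therefore

$$\|M_{\hat P_m}-M_P\|_F\le\alpha^{-1}\|\Sigma-\hat\Sigma\|_F,\qquad\mathbb E\|\Sigma-\hat\Sigma\|_F^2\le B^2/m.$$

The root mean square of the uniform score error is thus at most

$$\frac{2B}{32T^2}\cdot\frac{B}{\alpha\sqrt m}\le\frac{B^{7/2}}{\sqrt m}.$$

By Markov's inequality, polynomially many samples suffice for error $\eta/2$ with probability $2/3$.

To find $M_{\hat P_m}$, minimize jointly over $M\in\mathcal M$ and one path per sample. The objective is explicit and convex, with polynomial Lipschitz constant. The feasible set is $\mathcal M\times K^{Tm}$, which has polynomial dimension and an efficient separation procedure. The ellipsoid method solves such a program to any inverse-polynomial accuracy in polynomial time [24]. Strong convexity turns accuracy in the objective into accuracy in $M$. One further convex program evaluates (3) at $y$. ∎

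### A.4 Proof of Theorem 3

On the finite simplex of distributions on $\{\pm1\}^d$, the unique minimizer $M_P$ depends continuously on $P$. Hence the integrand defining $\mathrm{PS}^*$ is measurable and bounded.

Since $w\le1/2$, we have $\mathbb E_t\|\sigma_t(y)-\sigma_t(y')\|_1\le\|y-y'\|_1$. All three terms in the bracket are therefore robust and proper. The Energy Score is strictly proper for distributions with finite first moment [2], so $\mathrm{PS}^*$ is too.

Let $f_i=F_i^P-F_i^Q$ and $f_{ij}=F_{ij}^P-F_{ij}^Q$, evaluated at the random thresholds. Let $\|\cdot\|$ be the $L^2$ norm over $t$. The CRPS divergence of coordinate $i$ is $\int f_i(a)^2\,da\ge2\|f_i\|^2$. The means of $\sigma_t(Y)_i\sigma_t(Y)_j$ under $P$ and $Q$ differ by $z=4f_{ij}-2f_i-2f_j$. With $\kappa_0=1/(768T^2)$, Theorem 1 gives

$$3D(P,Q)\ge2\|f_i\|^2+2\|f_j\|^2+\kappa_0\|z\|^2\ge\kappa_0\big(\|2f_i\|^2+\|2f_j\|^2+\|z\|^2\big)\ge\frac{\kappa_0}3\|4f_{ij}\|^2.$$

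This is the claim, since $16\kappa_0/9=1/(432T^2)$. ∎

## B Proofs of the Comparisons

Let $U$ be uniform on $\{\pm1\}^d$, and let $\chi_A(y)=\prod_{i\in A}y_i$. We write $fU$ for the signed measure with density $f$ relative to $U$. For $z\in\{\pm1\}^d$, put

$$\mu_z=\tfrac12(\delta_z+\delta_{-z})=\sum_{|A|\text{ even}}\chi_A(z)\,\chi_AU.\tag{9}$$

If $P_0,\dots,P_L$ is a martingale of distributions with $P_0$ deterministic, linearity of $S$ in its second argument gives

$$H(P_0)-\mathbb E\,H(P_L)=\sum_{t=1}^L\mathbb E\,D(P_{t-1},P_t).\tag{10}$$

### B.1 Proof of Proposition 1

The distribution $Q=(1+\chi_{\{1,2\}})U$ has the univariate marginals of $U$, a covariance error of $1$, and $W(U,Q)\le1$. By (1), $2\kappa\le2$.

Flipping one sign changes $\tilde p$ by a factor of at most $3$. The probability that $Z_i=1$ has derivative $1/4$ in $y_i$. Hence each partial derivative of $S_{\rm noise}$ is at most $(\log3)/4<1$ in absolute value.

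The divergence is $\mathrm{KL}(\tilde q\,\|\,\tilde p)$, which is at least $\frac12\|\tilde p-\tilde q\|_1^2$ by Pinsker's inequality. For $i\ne j$ we have $\mathbb EZ_iZ_j=\frac14\mathbb EY_iY_j$. So $\kappa\ge1/32$. ∎

### B.2 Proofs of Proposition 2 and Corollary 1

**Conditional CRPS.** A distribution on $\{\pm1\}$ with mean $a$ has CRPS $(y-a)^2/2$ at $y=\pm1$. Take forecast $U$ and truth $(1+\chi_{\{i,j\}}/2)U$. The term $(v,C)$ has divergence $1/8$ if $v$ is one of $i,j$ and the other lies in $C$. Otherwise it has divergence zero. Summing over all pairs gives

$$\kappa\,d(d-1)\le\sum_{v,C}\lambda_{v,C}|C|.\tag{11}$$

Now take the forecast $(1-\eta)\mu_{\mathbf 1}+\eta U\in\mathcal U$. Compare the all-ones outcome $\mathbf 1$ with the outcome obtained by flipping coordinate $i$.

- Terms with $C=\emptyset$ equal $1/2$ at both outcomes.
- Terms with $C\ne\emptyset$ tend to $0$ at $\mathbf 1$ as $\eta\to0$, and are nonnegative at the flipped outcome.
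- Terms with $i\in C$ are at least $1/2$ at the flipped outcome, because the conditional mean is at most $0$ while $y_v=1$.

The two outcomes are at distance $2$, so robustness gives $\sum_{v,\,C\ni i}\lambda_{v,C}\le4$. Summing over $i$ bounds the right side of (11) by $4d$.

**Kernel scores.** The divergence is $q(P-Q)$, where $q(\nu)=-\frac12\iint h\,d\nu\,d\nu$ is a nonnegative quadratic form on signed measures of mass zero. By continuity we may use distributions in the closure of $\mathcal U$. Put $\beta_A=q(\chi_AU)$ for $A\ne\emptyset$, so that $\beta_{\{i,j\}}\ge\kappa$. For uniform $z$, (9) and orthogonality give

$$\mathbb E_zD(U,\mu_z)=\sum_{|A|\text{ even},\,A\ne\emptyset}\beta_A\ge\kappa\binom d2.$$

Since $D$ is symmetric, (1) bounds the left side by $\mathbb E_zW(U,\mu_z)\le d$. Thus $\kappa\le2/(d-1)$.

Conversely, the rule

$$\frac1{4(d-1)}\sum_{i<j}(y_iy_j-\mathbb E_PY_iY_j)^2$$

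is a kernel score. Its partial derivatives are bounded by $1$ on $K$, and its sensitivity is at least $1/(4(d-1))$. ∎

**Corollary 1.** Since $2^{2-T}\le\varepsilon/2$, (4) gives $D(P,Q)\ge\varepsilon^2/(3072T^2)$. By (1), $D(P',Q)\le2W(P',Q)$, which is strictly smaller.

For a kernel score, choose $j\ne1$ minimizing $\beta_{\{1,j\}}$. Let $z'$ be $z$ with its first coordinate flipped, and set

$$Q=\tfrac12(U+\mu_z),\qquad P=Q+\tfrac12\chi_{\{1,j\}}U,\qquad P'=Q+t(\mu_{z'}-\mu_z),\qquad t=\frac1{4\sqrt{d-1}}.$$

These are distributions with the same univariate marginals. The forecast $P$ has a covariance error of $1/2$, and $W(P',Q)\le2t$. For every $z$ we have $D(P,Q)=\beta_{\{1,j\}}/4$. By (9),

$$\mathbb E_zD(P',Q)=4t^2\sum_{|A|\text{ even},\,A\ni1}\beta_A\ge4t^2(d-1)\beta_{\{1,j\}}=\beta_{\{1,j\}}/4.$$

So some $z$ has $D(P',Q)\ge D(P,Q)$. ∎

### B.3 Proof of Theorem 4

**Lemma 4 (Score differences have low degree).** *Let $k\ge2$, and let $S$ be proper on $\mathcal U$ and determined by $k$-variate marginals. For every $P\in\mathcal U$, the function $S(P,\cdot)-S(U,\cdot)$ on $\{\pm1\}^d$ is a multilinear polynomial of degree at most $k$.*

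*Proof.* Fix $|A|>k$ and put $\phi(P)=S(P,\chi_AU)$. We show that $\phi$ is constant. Given $P,Q\in\mathcal U$, choose $\eta>0$ strictly below both of their densities relative to $U$. The distributions $Q\pm\eta\chi_AU$ lie in $\mathcal U$ and have the same $k$-variate marginals as $Q$, hence the same score function. Their symmetrized divergences from $P$ are nonnegative, so the identity in (1) gives

$$\eta\,|\phi(P)-\phi(Q)|\le S(P,Q-P)-S(Q,Q-P).$$

Split the segment from $P$ to $Q$ into $L$ equal pieces, and apply this inequality to each piece with the same $\eta$. The right sides telescope to $L^{-1}[S(P,Q-P)-S(Q,Q-P)]$. Letting $L\to\infty$ gives $\phi(P)=\phi(Q)$. ∎

**A random forecast.** Let $\Theta$ be symmetric with zero diagonal and independent uniform signs above the diagonal. Let $\mathcal G$ be the event $\|\Theta\|_{\rm op}\le8\sqrt d$.

The unit sphere has a $1/4$-net of size at most $9^d$, and $\|\Theta\|_{\rm op}$ is at most twice the maximum of $|u^\top\Theta u|$ over this net. Hoeffding's inequality gives $\Pr(|u^\top\Theta u|>4\sqrt d)\le2e^{-4d}$ for each unit vector $u$. Hence $\Pr(\mathcal G)\ge1/2$.

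Put $\eta=1/(8\sqrt d)$. The matrix $\Gamma=I+\eta\Theta\,\mathbf 1_{\mathcal G}$ is a correlation matrix. Draw $V\sim\mathcal N(0,\Gamma)$, and given $V$, draw independent signs $Y_i$ with means $\sin V_i$. The law $P_\Theta$ of $Y$ lies in $\mathcal U$, and for $i\ne j$,

$$\mathbb E_{P_\Theta}Y_iY_j=e^{-1}\sinh\Gamma_{ij}=e^{-1}\sinh(\eta)\,\Theta_{ij}\mathbf 1_{\mathcal G}.$$

Conjugating $\Theta$ by a diagonal sign matrix preserves its law and flips the corresponding coordinates of $Y$. Therefore $\mathbb EP_\Theta=U$.

**The entropy must fall.** Reveal the entries $\Theta_{ij}$, $i<j$, one at a time. The conditional expectations of $P_\Theta$ form a martingale in $\mathcal U$ from $U$ to $P_\Theta$. Let $\delta_{ij}$ be the change in the $(i,j)$ covariance at the step revealing $\Theta_{ij}$. Since $\Theta_{ij}$ is independent of the earlier entries,

$$\mathbb E[\Theta_{ij}\delta_{ij}]=\mathbb E\big[\Theta_{ij}\,\mathbb E_{P_\Theta}Y_iY_j\big]=e^{-1}\sinh(\eta)\Pr(\mathcal G)\ge\frac{\eta}{2e}.$$

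Thus $\mathbb E\delta_{ij}^2\ge\eta^2/(4e^2)$, and (10) yields

$$H(U)-\mathbb E\,H(P_\Theta)\ge\kappa\,\frac{d(d-1)\eta^2}{8e^2}.\tag{12}$$

**The entropy cannot fall far.** Fix $\Theta$, and let $g$ be the multilinear extension of $S(P_\Theta,\cdot)-S(U,\cdot)$. By Lemma 4, it has degree at most $k$. Robustness gives $|\partial_ig|\le2$ on the vertices of $K$, and hence on $K$ by multilinearity.

Put $\varphi(v)=g(\sin v)$ and $\psi_i(v)=(\partial_ig)(\sin v)$, with the sine applied coordinatewise. For any sign vector $\zeta$, the function $t\mapsto\psi_i(v+t\zeta)$ is a trigonometric polynomial of degree at most $k-1$, bounded by $2$. Bernstein's inequality bounds the derivative of a trigonometric polynomial by its degree times its supremum norm. Choosing $\zeta$ to match the signs of $\nabla\psi_i(v)$ gives $\sum_j|\partial_j\psi_i(v)|\le2(k-1)$. For $j\ne i$ we have $\partial_i\partial_j\varphi=\cos(v_i)\,\partial_j\psi_i$, so

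$$\sum_{j\ne i}|\partial_i\partial_j\varphi(v)|\le2(k-1).$$

Let $V^{(t)}\sim\mathcal N(0,I+t(\Gamma-I))$. By multilinearity, $\mathbb E\varphi(V^{(0)})=\mathbb E_Ug$ and $\mathbb E\varphi(V^{(1)})=\mathbb E_{P_\Theta}g$. Gaussian interpolation gives

$$|\mathbb E_{P_\Theta}g-\mathbb E_Ug|=\Big|\int_0^1\frac12\sum_{i\ne j}\Gamma_{ij}\,\mathbb E\,\partial_i\partial_j\varphi(V^{(t)})\,dt\Big|\le\eta\,d(k-1).$$

By propriety,

$$H(U)-H(P_\Theta)\le S(P_\Theta,U-P_\Theta)=\mathbb E_Ug-\mathbb E_{P_\Theta}g+S(U,U-P_\Theta).$$

The last term has mean zero over $\Theta$. Comparing with (12), we conclude

$$\kappa\le\frac{64e^2(k-1)\sqrt d}{d-1}\le\frac{128e^2\,k}{\sqrt d}\le\frac{1000\,k}{\sqrt d}.$$

**Attainment.** In (2) we have $M\succeq I$, so each partial derivative of $S_0$ is at most $2|M^{-1}y|\le2\sqrt d$ in absolute value. The divergence of $S_0$ is the quantity $b$ in (5), with $\Sigma=\mathbb E_PYY^\top$ and $\Sigma'=\mathbb E_QYY^\top$. Lemma 1, applied to two standard basis vectors, gives $\kappa(S_0)\ge1/12$. Dividing by $2\sqrt d$ completes the proof. ∎

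### B.4 Proof of Theorem 5

For $\sigma\in\{\pm1\}^N$ and $0\le t\le N$, let $P_{\sigma,t}$ be the law of

$$\big(\xi,\ \sigma_1G_1(\xi),\dots,\sigma_tG_t(\xi),\ \zeta_{t+1},\dots,\zeta_N\big),$$

where the seed $\xi\in\{\pm1\}^n$ and the signs $\zeta_j$ are independent and uniform. For uniform $\sigma$, these laws form a martingale in $t$ that starts at $U$. On the $t$th output and the seed coordinates it reads, $P_{\sigma,t-1}$ and $P_{\sigma,t}$ have total variation distance $1/2$. Since $2n/N\le4d^{-1+1/\tau}$, it suffices to find $\sigma,t$ with $D(P_{\sigma,t-1},P_{\sigma,t})\le2n/N$.

Suppose that for infinitely many $n$ there are none. By (10), some $P=P_{\sigma,N}$ then satisfies

$$S(P,U)-S(P,P)\ge H(U)-H(P)>2n.$$

Obtain $P^\circ$ from $P$ by replacing the first $n$ coordinates with fresh uniform signs. Then $W(P,P^\circ)\le n$, and robustness gives

$$S(P,U)-S(P,P^\circ)>n.\tag{13}$$

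The law $P$ has a sampling circuit of polynomial size. Run the scoring algorithm $O(d)$ times and take the median, so that it fails with probability below $2^{-d}$ at each outcome. Fixing its random bits gives a polynomial-size circuit $\hat g$ with $|\hat g(y)-S(P,y)|\le1$ for all $y$. By robustness, its values lie in an interval of length $2d+2$.

Given $z\in\{\pm1\}^N$, draw a uniform $\xi'$ and compute $\hat g(\xi',\sigma_1z_1,\dots,\sigma_Nz_N)$. The argument has law $U$ if $z$ is uniform, and law $P^\circ$ if $z=G(\xi)$. By (13), the two means differ by more than $n-2$. Comparison with a suitable fixed threshold therefore distinguishes the two cases with advantage at least $(n-2)/(2d+2)$. As $d$ is polynomial in $n$, this contradicts the assumption.

Finally, on sign-valued inputs, the one-coordinate noise channel of $S_{\rm noise}$ has an inverse of $\ell_1$ operator norm $2$. If $P$ and $Q$ have total variation distance $1/2$ on at most $k$ coordinates, then $\|\tilde p-\tilde q\|_1\ge2^{-k}$. Pinsker's inequality gives a divergence of at least $4^{-k}/2$. ∎
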